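# The Sharp Hölder Threshold for Strong Minimality of Abnormal Geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abnormal geodesic of a rank 2 distribution that satisfies the Strong Generalized Legendre Condition, and has neither conjugate points nor self-intersections, is $W_{1,1}$-locally shortest for every smooth metric. We determine how far this extends to Hölder metrics. It holds for all $C^\alpha$ metrics with $\alpha>2/3$, and this is sharp in corank 1. In higher corank the exponent can be smaller. For each $s\ge3$ we compute a rational number $\alpha_s$ such that no smooth embedded admissible arc of a distribution of step at most $s$ is locally shortest for all $C^{\alpha_s}$ metrics. We also give a geodesic of the above kind, in step $s$, that is locally shortest for all $C^\alpha$ metrics with $\alpha>\alpha_s$. As $s\to\infty$, $\alpha_s\sim 2.678\ldots/\ln s$.

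## 1 Introduction

This paper concerns admissible paths of a smooth bracket generating distribution $\mathcal D$ that are locally shortest however length is measured. The first minimizer that is not a normal geodesic was found by Montgomery [13]. Liu and Sussmann [12] proved that short pieces of regular abnormal extremals of rank 2 distributions are minimal. Agrachev and Sarychev [1] showed that such an extremal, if it has no self-intersections, is strongly (that is, $W_{1,1}$-locally) minimal on every interval free of conjugate points. They remarked that the conclusion holds for any choice of the Riemannian metric.

Later work treats higher rank [2, 6] and degenerations of the Legendre condition [7]. These results concern smooth metrics. Length, however, is defined for any continuous metric, and the hypotheses of [1] do not involve the metric. One may therefore ask how rough the metric can be. We know of no earlier result on this question below Lipschitz regularity.

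Call the *threshold* of an arc the infimum of the $\alpha\in(0,1]$ for which it is strongly minimal for every $C^\alpha$ metric. We prove that, under the hypotheses of [1] and in step $s$,
$$\alpha_s\le \text{threshold}\le 2/3 .$$
The upper bound is attained by every such arc of corank 1. The lower bound is attained for every $s\ge 3$. For odd $s$ it is attained by a horizontal segment in the free Carnot group of rank 2. The numbers $\alpha_s$ are given by the recursion (5.1), and the first of them are

| $s$ | 3–6 | 7 | 8 | 9 | 10 | 11, 12 | 13 |
|---|---|---|---|---|---|---|---|
| $\alpha_s$ | 2/3 | 3/5 | 4/7 | 8/15 | 10/19 | 1/2 | 12/25 |

The lower bound needs neither the Legendre condition nor rank 2. It comes from admissible paths that stay far from the arc at a small cost in length. Correcting the end-point of such a path once would give an exponent of order $1/s$. The true order $1/\ln s$ requires corrections on a hierarchy of scales.

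Several ingredients come from elsewhere.

- The excess $\delta$ of Section 3, and the way it is compared with the maximal deviation, go back to [12].
- Correcting an end-point by inserting loops is the method of [11, 9]. The transported layers used in our last correction appear in [10].
- Palindromic compositions are standard in the theory of splitting methods [5], whose relation to control theory is explained in [3].
- Squares of iterated primitives are known obstructions to controllability [4]. In [8] they are combined with a Lipschitz gauge function to prove minimality.
- The covering argument of Section 8 is in the spirit of Nirenberg's proof of his interpolation inequalities [14].

What is new is the hierarchy of corrections and the matching hierarchy of inequalities.

Section 2 collects notation. Section 3 reduces minimality for Hölder metrics to an inequality that involves no metric, and Section 4 derives one such inequality from the second variation. Section 5 contains the main results, and Section 6 studies the exponents and gives examples. The two principal theorems are proved in Sections 7 and 8.

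## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$, where $C$ does not depend on the competing path or on the small parameter $\delta$. The span at $q$ of the brackets of order at most $n$ of sections of $\mathcal D$ is denoted by $\mathcal D^n_q$. The *step* is the least $s$ with $\mathcal D^s_q=T_qM$ for all $q$.

Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_N$ be the free nilpotent Lie algebra of step $N$ on generators $f,g$. We give it a Euclidean norm with $|g|=1$, and say that elements of $\mathfrak g_n$ have *weight* $n$. Both $\mathfrak g$ and its group $G_N$ lie in the free associative algebra truncated at degree $N$.

A *word* is a bounded measurable control $u=(u_1,u_2)$ on a compact interval, and its length is $\int|u|$. Its *signature* $S(u)\in G_N$ is the final value of the solution of $\dot S=S(u_1f+u_2g)$ that starts at $1$. Concatenation of words multiplies signatures. We use the following standard facts (see [15] for the algebra). They hold for any number of generators.

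**(F1)** For $X\in\mathfrak g_n$ there is a word with signature $e^X$ and length $\lesssim|X|^{1/n}$. This follows from the Rashevsky–Chow theorem and dilations.

**(F2)** Traversing the interval of a word backwards, without changing the sign of $u$, applies to its signature the anti-automorphism that fixes the generators. This map acts on $\mathfrak g_n$ as $(-1)^{n-1}$. A word equal to its reverse is a *palindrome*.

**(F3)** The difference $\log\prod_k e^{Y_k}-\sum_kY_k$ is a combination of the brackets $[Y_{k_1},[\dots,Y_{k_p}]]$ with $2\le p\le N$. The coefficients are bounded independently of the number of factors, because each of them involves at most $N$ factors.

**(F4)** Substitute smooth vector fields in a chart for the generators. By the Volterra expansion, a word of small length $\ell$ and signature $e^E$ moves a point $q$ to
$$q+E(q)+O(|E|^2+\ell^{N+1}),$$
locally uniformly in $q$.

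Every element of $G_N$ can be written uniquely as $e^{yf}e^{\xi}$, where $\xi=\xi_1+\dots+\xi_N$, $\xi_1=xg$ and $\xi_n\in\mathfrak g_n$. In these coordinates the admissible paths satisfy $u=(\dot y,\dot x)$ and
$$\dot\xi_n=-\dot y\,[f,\xi_{n-1}]+\dot x\,P_{n-1}(\xi),\qquad n\ge2, \tag{2.1}$$
where $P_{n-1}$ is a homogeneous polynomial of weight $n-1$.

## 3 Minimal Paths for Hölder Metrics

An *arc* is a smooth embedded admissible path $\hat q:[0,T]\to M$. We denote its image by $\Gamma$, and the distance to $\Gamma$ in a fixed smooth Riemannian metric by $d_\Gamma$.

A *$C^\alpha$ metric*, $0<\alpha\le1$, is an inner product $h$ on $\mathcal D$ whose coefficients in smooth frames and charts are locally $\alpha$-Hölder. Its length functional is $\ell_h$.

**Definition 3.1.** An arc is *strongly minimal* if some $W_{1,1}$-neighborhood of it contains no shorter admissible path with the same end-points. It is *strictly $C^0$-minimal* if, in some neighborhood of $\Gamma$, every admissible path with the same end-points is either longer or a monotone reparametrization of $\hat q$.

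The second property implies the first.

Coordinates $(y,x,z)\in\mathbb R\times\mathbb R\times\mathbb R^{\dim M-2}$ near an arc of a rank 2 distribution are *adapted* if $\hat q(t)=(t,0,0)$ and $dy,dx$ are independent on $\mathcal D$. A *competitor* is an admissible path in this chart from $\hat q(0)$ to $\hat q(T)$, parametrized on $[0,L]$ so that $\dot y^2+\dot x^2=1$. We put
$$\eta=|(x,z)|,\qquad \varepsilon=1-\dot y\ge0,\qquad \delta=\int_0^L\varepsilon\,dt=L-T,$$
and call $\delta$ the *excess*.

**Lemma 3.1 (Reduction Lemma).** *Let $0<\beta<1$. Suppose that all competitors in some neighborhood of $\Gamma$ with excess $\delta\le\delta_0$ satisfy*
$$\int_0^L\eta^{\beta}dt\lesssim\delta. \tag{3.1}$$
*Then $\hat q$ is strictly $C^0$-minimal for every $C^\alpha$ metric with $\alpha>\beta$.*

*Proof.* We may assume that $\eta\le1$. Then (3.1) also holds for $\delta>\delta_0$, since $L\lesssim\delta$ in that case.

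On the $y$-axis write the norm of the vector with $(dy,dx)=u$ as
$$\|u\|_y^2=(h_1(y)u_1+h_2(y)u_2)^2+h_3(y)^2u_2^2,$$
where $h_i\in C^\alpha$ and $h_1,h_3>0$. On the unit circle,
$$\|u\|_y-h_1u_1-h_2u_2\ge c(1-u_1).$$
Indeed, the left-hand side is positive except at $(1,0)$, and near that point it is comparable to $u_2^2$. Since $\int h_1(y)\dot y\,dt=\ell_h(\hat q)$, a competitor $q$ satisfies
$$\ell_h(q)\ge\ell_h(\hat q)+\int h_2(y)\dot x\,dt+c\delta-C\int\eta^\alpha dt .$$

The $C^1$ function $\Psi=\int_y^{y+x}h_2$ vanishes at both end-points, and $\dot\Psi=h_2(y)\dot x+O(|x|^\alpha)$. Hence
$$\ell_h(q)-\ell_h(\hat q)\ge c\delta-C\int\eta^\alpha dt\ge\big(c-C'(\max\eta)^{\alpha-\beta}\big)\delta .$$
In a thin neighborhood of $\Gamma$ this is positive unless $\delta=0$, and $\delta=0$ implies $q=\hat q$. □

## 4 The Second Variation and the Excess

Let $\mathcal D$ have rank 2. Choose a section $g$ of $\mathcal D$ transversal to the arc, and a hypersurface that contains the arc and is transversal to $g$. Straighten the line field cut out by $\mathcal D$ on this hypersurface, and extend the coordinates by the flow of $g$. We obtain adapted coordinates in which $\mathcal D$ is spanned by
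$$g=\partial_x,\qquad f=\partial_y+A\,\partial_z,\qquad A=xA_1(y,z)+x^2A_2(y)+O(|x|^3+x^2|z|).$$

An *abnormal lift* of an arc is a nonzero solution of the adjoint equation that annihilates $\mathcal D$ along it. Here the abnormal lifts are the constant covectors $p\,dz$ with $pA_1(t,0)=0$ on $[0,T]$. The *corank* is the dimension of the space they span. For $w\in L_2[0,T]$ put
$$\zeta(t)=\int_0^tA_1(\sigma,0)w\,d\sigma,\qquad Q(w)=\int_0^Tp\big(A_2(t)w^2+w\,\partial_zA_1(t,0)\zeta\big)dt .$$
The second variation is the restriction of $2Q$ to the subspace $\zeta(T)=0$.

For a suitable sign of $p$, the Strong Generalized Legendre Condition reads $pA_2>0$. By [1, Section 4], this condition and the absence of conjugate points on $[0,T]$ amount to
$$Q(w)\ge c\|w\|_{L_2}^2\quad\text{whenever }\zeta(T)=0. \tag{4.1}$$

**Definition 4.1.** An arc of a rank 2 distribution is *coercive* if it has an abnormal lift that satisfies (4.1).

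These are the arcs to which Theorem 3 of [1] applies.

**Lemma 4.1.** *A coercive arc satisfies (3.1) with $\beta=2/3$.*

*Proof.* The condition $\zeta(T)=0$ has finite codimension, so (4.1) gives
$$\|w\|_{L_2}^2\lesssim|Q(w)|+|\zeta(T)|^2\quad\text{for all }w. \tag{4.2}$$
For a competitor put $X=\|x\|_{L_2[0,L]}$, $R=\max|x|$ and $w=x|_{[0,T]}$. Then $|y(t)-t|\le\delta$ and $\max|z|\lesssim X\lesssim R$. Since $x$ is 1-Lipschitz and vanishes at both ends, $R^3\lesssim X^2$.

Integrating $\dot z=A(1-\varepsilon)$ gives
$$|z-\zeta|\lesssim\delta R+(\delta+X)X\quad\text{on }[0,T].$$
The same bound holds for $|\zeta(T)|$, because $z(L)=0$ implies $|z(T)|\lesssim\delta R$.

On $[-\delta,T+\delta]$ we have $pA_1(y,0)=O(\delta^2)$. Therefore
$$pA=p\big(A_2(t)x^2+x\,\partial_zA_1(t,0)z\big)+O\big(\delta^2|x|+(\delta+R)(x^2+|x|X)\big).$$
Insert this into $\int_0^LpA\,\dot y\,dt=0$. In the main term, replacing $\dot y$ by $1$ and $L$ by $T$ costs $O(\delta R^2)$. Replacing $z$ by $\zeta$ then gives
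$$|Q(w)|\lesssim\delta R^2+\delta^2X+(\delta+R)X^2 .$$
By (4.2) and $X^2\le\|w\|_{L_2}^2+\delta R^2$, the same expression bounds $X^2$. For small $\delta+R$ we get $X^2\lesssim\delta X^{4/3}+\delta^2X$, and so $X^2\lesssim\delta^3$. Thus $\int\eta^2\lesssim\delta^3$, and Hölder's inequality finishes the proof. □

## 5 Main Results

Fix an integer $s\ge3$. For odd $a\ge3$ define $\kappa_a$ by descending recursion:
$$\kappa_a=\frac{s-1}{a-1}\quad(a\ge s),\qquad \kappa_a=\max\Big(\{1\}\cup\Big\{\kappa_n+\frac{n-2a}{n-1}:\ n\text{ odd},\ 2a<n\le s+1\Big\}\Big)\quad(a<s). \tag{5.1}$$
Put
$$\alpha_s=\frac1{\kappa_3+1/2}.$$

We shall use the following condition on an arc.

**(H$_s$)** No abnormal lift annihilates $\mathcal D^s$ along the whole arc.

It holds for every arc if the step is at most $s$. In the terminology of [10], it says that the degree of abnormality is less than $s$.

**Theorem 1 (Large Deviation at Small Cost).** *Let $\mathcal D$ have rank at least 2, let $h_0$ be a smooth metric, and let the arc $\hat q$ satisfy (H$_s$). Then there are $c,C>0$ and, for a sequence of $\delta\to0$, admissible paths $q_\delta$ with the same end-points as $\hat q$ such that:*

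1. *$q_\delta\to\hat q$ in $W_{1,1}$, and $\ell_{h_0}(q_\delta)\le\ell_{h_0}(\hat q)+C\delta$;*
2. *$d_\Gamma\ge c\,\delta^{1/\alpha_s}$ on a part of $q_\delta$ of $h_0$-length at least $c$.*

*In (2), $\Gamma$ may be replaced by any fixed longer arc that contains it.*

To see that the exponent is optimal, we define a rank 2 distribution on a manifold $M_s$. For odd $s$ let $M_s=G_s$. For even $s$ let $M_s=G_{s-1}\times\mathbb R$, where the last coordinate $\chi$ obeys
$$\dot\chi=\big(|\xi_{s/2}|^2+x^{s-1}\big)\dot y. \tag{5.2}$$
The *segment* is the arc $y=t$, $t\in[0,T]$, on which all other coordinates vanish. Here $T>0$ is arbitrary. The coordinates $(y,\xi)$, or $(y,\xi,\chi)$, are adapted to it.

**Theorem 2 (Quantitative Rigidity of the Segment).** *All competitors of the segment in $M_s$ with sufficiently small excess $\delta$ satisfy*
$$\int_0^L\eta^{\alpha_s}dt\le C(s,T)\,\delta .$$

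We postpone both proofs and derive the consequences for minimality.

**Theorem 3 (The Lower Bound for the Threshold).** *Under the assumptions of Theorem 1, consider the $C^\alpha$ metric*
$$h=\exp(-2Kd_\Gamma^\alpha)\,h_0 .$$
*The arc is not strongly minimal for $h$ if $0<\alpha<\alpha_s$ and $K>0$, or if $\alpha=\alpha_s$ and $K$ is large. In the first case, if the step is at most $s$, no nontrivial subarc is strongly minimal for $h$.*

*Proof.* The metrics $h$ and $h_0$ agree along $\Gamma$, and $h\le h_0$ everywhere. For small $\delta$, Theorem 1 gives
$$\ell_h(q_\delta)\le\ell_h(\hat q)+C\delta-c'K\delta^{\alpha/\alpha_s},$$
with $C,c'>0$ independent of $K$. In both cases this is less than $\ell_h(\hat q)$. For subarcs use the last sentence of Theorem 1. □

**Theorem 4 (The Lower Bound Is Attained).** *For every $s\ge3$ the distribution on $M_s$ has step $s$, and the segment is coercive. The segment is strictly $C^0$-minimal for every $C^\alpha$ metric with $\alpha>\alpha_s$. It fails to be strongly minimal for some $C^{\alpha_s}$ metric.*

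*Proof.* The step is clear for odd $s$. For even $s$, the brackets of order less than $s$ span a space that projects isomorphically onto the tangent space of $G_{s-1}$, and
$$(\operatorname{ad}g)^{s-1}f=\big((s-1)!+g^{s-1}|\xi_{s/2}|^2\big)\partial_\chi .$$
The polynomial $g^{s-1}|\xi_{s/2}|^2$ has weight 1, so it is a multiple of $x$. It vanishes on the trajectory $\xi=xg$ of $g$, and hence is zero. So the step is $s$.

By Lemma 8.1 below, $Z=\int x^2dy$ is a polynomial in $\xi$. It satisfies $fZ=x^2$, $gZ=0$ and $[[f,g],g]Z=2$. Thus $dZ$ is an abnormal lift of the segment, with second variation $2\int w^2dt$. This proves coercivity. The remaining claims follow from Theorem 2, Lemma 3.1 and Theorem 3. □

**Theorem 5 (The Upper Bound for the Threshold).** *A coercive arc is strictly $C^0$-minimal for every $C^\alpha$ metric with $\alpha>2/3$. If it has corank 1, or if the step is at most 6, it fails to be strongly minimal for some $C^{2/3}$ metric.*

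*Proof.* The first claim follows from Lemmas 3.1 and 4.1. In corank 1 the abnormal lift is unique up to a factor, and by the Legendre condition it does not annihilate $\mathcal D^3$. So (H$_3$) holds. Since $\alpha_3=\alpha_6=2/3$, Theorem 3 gives the second claim. □

## 6 The Exponents. Examples

All indices of $\kappa$ are odd and at least 3.

**Lemma 6.1.**

(a) *The sequence $\kappa_a$ is nonincreasing. We have $\kappa_a>1$ if and only if $2a<s$, and in that case $\kappa_a>\kappa_{a+2}$.*

(b) *If $a<s$ and $n\ge a$, then $\kappa_a-\kappa_n\ge (n-2a)_+/(n-1)$.*

(c) *$\kappa_3\le k\kappa_{2k+1}$ for all $k\ge1$. In particular, $1/\alpha_s\le s/2$.*

(d) *$1/\alpha_s=c_*\ln s+O(1)$, where $c_*=\max_{t>1}(1-2/t)/\ln t=0.3733\ldots$*

*Proof.* Decreasing $a$ in (5.1) enlarges the set of allowed $n$ and strictly increases the corresponding terms. For $n\ge s$,
$$\kappa_n+\frac{n-2a}{n-1}=1+\frac{s-2a}{n-1}. \tag{6.1}$$
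These two facts give (a).

Claim (b) follows from (a) if $n\le2a$, and from (5.1) if $2a<n\le s+1$. For $n>s+1$, the quantity (6.1) is at most $1$ or at most its value at the odd number among $s,s+1$. So (b) holds in this case too.

By (5.1) and (a), $\kappa_a\le\kappa_{a+2}+1$. For $2k+1\le s$ this gives $\kappa_3\le\kappa_{2k+1}+k-1\le k\kappa_{2k+1}$. For the largest such $k$ we have $\kappa_{2k+1}=1$, so $\kappa_3\le(s-1)/2$. The last number equals $k\kappa_{2k+1}$ for all larger $k$. This proves (c).

Unwinding (5.1), we see that $\kappa_3$ differs by at most 1 from the maximum of
$$\sum_i\frac{a_{i+1}-2a_i}{a_{i+1}-1}$$
over chains of odd numbers $3=a_1<a_2<\dots\le s+1$ with $a_{i+1}>2a_i$. The $a_i$ grow geometrically, so this sum equals
$$\sum_i(1-2a_i/a_{i+1})+O(1)\le c_*\ln s+O(1).$$
For the opposite inequality, let $t_*=5.35\ldots$ be the maximizer in the definition of $c_*$, and take for $a_i$ the odd integer nearest to $3t_*^{i-1}$. □

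For $0<\delta<1$ put
$$\tau_a=\delta^{\kappa_a-1}\quad(2a<s),\qquad \mu_n=\delta^{1+(n-1)\kappa_n}.$$
In Section 7, errors of weight $n$ accumulate at the rate $\mu_n$, and those of weight $a$ are removed at intervals $\tau_a$. Note that
$$\tau_a\mu_a=(\delta\tau_a)^a,\qquad\qquad \mu_n=\delta^{\min(n,s)}\ \text{ if }2n\ge s. \tag{6.2}$$

**Lemma 6.2.** *Let $2a<s$ and $p\ge2$. Let $a\le a_1\le\dots\le a_p$ and $n=j+\sum a_i$ be odd, with $j\ge0$. Then*
$$\tau_a^{\,j}\prod_{i=1}^p(\tau_a\mu_{a_i})\le\tau_a\mu_n .$$

*Proof.* If $a_p\ge s$, then $\mu_{a_p}=\mu_n$, and the other factors are at most 1.

Let $a_p<s$, and put $D_i=\kappa_{a_i}-\kappa_n$. Compare the powers of $\delta$ on the two sides, using $\kappa_a\ge\kappa_{a_1}$ and $(j+p-1)+\sum(a_i-1)=n-1$. It suffices to prove
$$(j+p-1)D_1+\sum_i(a_i-1)D_i\ge j. \tag{6.3}$$
By Lemma 6.1(b), $D_i\ge\phi(a_i)$, where $\phi(b)=(n-2b)_+/(n-1)$. We have $n\ge2a_1$, and for $b\ge a_1$,
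$$(b-1)(\phi(a_1)-\phi(b))\le b-a_1 .$$
Indeed, for $n\ge2b$ the left-hand side equals $2(b-1)(b-a_1)/(n-1)$. For $n\le2b-1$ it equals $(b-1)\big(1-\frac{2a_1-1}{n-1}\big)\le b-a_1-\frac12$.

Hence the left-hand side of (6.3) is at least
$$(n-1)\phi(a_1)-\sum(a_i-a_1)=j+(p-2)a_1\ge j.\qquad □$$

The scale counts in the following examples are illustrations and are not used in the proofs.

**Example 6.1.** For the Martinet distribution $\dot z_1=x^2\dot y$, a segment of the $y$-axis has threshold $2/3$ by Theorem 5. A deviation $|x|\approx\epsilon$ during unit time produces $z_1\approx\epsilon^2$, and a loop of length $\epsilon^{2/3}$ removes this error. The metric of Theorem 3 rewards the deviation by $\epsilon^\alpha$.

**Example 6.2.** The group $G_7$ also carries a function with $\dot z_2=z_1^2\dot y$, so $z_1$ must be reset many times. Use loops of size $r$ at intervals $\tau$. Then $r^3=\epsilon^2\tau$, and the total cost is $\delta=r/\tau$. Removing $z_2\approx r^6$ at the same cost requires $r^6=\delta^7$. This gives $\epsilon=\delta^{5/3}$, in agreement with $\alpha_7=3/5$.

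## 7 Proof of Theorem 1

Put $\tau_1=\delta^{\kappa_3}$. Consider the scales $\tau_1,\tau_3,\tau_5,\dots$, where the indices after the first are the odd $a$ with $3\le a<s/2$. Denote the last scale by $\bar\tau$.

By Lemma 6.1(a), the ratios $\tau_a/\tau_{a-2}$ and $1/\bar\tau$ are negative rational powers of $\delta$. Let $\delta\to0$ along a sequence for which they are all integers. Fix $N\ge2s$, depending only on $s$, such that $\bar\tau^N\le\delta^s$. We first work in $G_N$.

A *block of span $\tau$ and order $a$* is a palindrome with signature $e^{\tau f/2}e^Ee^{\tau f/2}$, where
$$E=\sum_{n\ge a\text{ odd}}\ \sum_{j\le N\text{ even}}(\tau\operatorname{ad}f)^jF_{n,j},\qquad F_{n,j}\in\mathfrak g_n,\quad|F_{n,j}|\lesssim\tau\mu_n. \tag{7.1}$$
By (F2), whenever the signature of a palindrome is written as $e^{\tau f/2}e^Ee^{\tau f/2}$, the element $E$ has no components of even weight.

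**Step 1. The first block.** Fix an odd function $\varphi\not\equiv0$ in $C_c^\infty(-\frac12,\frac12)$ such that $\varphi'$ is orthogonal to the polynomials of degree at most $N$. Let $B_1$ be the palindrome
$$u(t)=\big(1,\sqrt\delta\,\varphi'(t/\tau_1)\big),\qquad|t|\le\tau_1/2 .$$
For this word, $e^E$ is the chronological exponential of $u_2(t)e^{t\operatorname{ad}f}g$. Its term linear in $\sqrt\delta$ vanishes by the choice of $\varphi$. So $E$ has no component of weight 1. By dilation, its component of odd weight $n\ge3$ is
$$O(\delta\tau_1^n)=O\big(\tau_1\delta^{1+(n-1)\kappa_3}\big)=O(\tau_1\mu_n).$$
Thus $B_1$ is a block of span $\tau_1$ and order 3.

**Step 2. Raising the order.**

**Lemma 7.1.** *For every odd $a$ with $3\le a<s/2$ there is a block $B_a$ of span $\tau_a$ and order $a+2$. It consists of $\tau_a/\tau_1$ copies of $B_1$ and of other words of total length $\lesssim\delta\tau_a$.*

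*Proof.* Concatenate $\tau_a/\tau_{a-2}$ copies of $B_{a-2}$, which has order $a$, and let $E$ be its error (7.1). Assign to the copies consecutive subintervals of $[-\tau_a/2,\tau_a/2]$ of length $\tau_{a-2}$, with centers $t_k$. We call the common end-points of these subintervals *junctions*. The centers are symmetric about $0$, so
$$\sum_ke^{t_k\operatorname{ad}f}E=\sum_{n\ge a\text{ odd}}\ \sum_{j\le N\text{ even}}(\tau_a\operatorname{ad}f)^jF'_{n,j},\qquad F'_{n,j}\in\mathfrak g_n,\quad|F'_{n,j}|\lesssim\tau_a\mu_n. \tag{7.2}$$

Choose junctions $\sigma_0,\dots,\sigma_N$ such that the ratios $\sigma_i/\tau_a$ tend to distinct points of $(0,\frac12)$. Put $F'_{a,j}=0$ for $j>N$. The Vandermonde system
$$\frac2{j!}\sum_i(\sigma_i/\tau_a)^jX_i=-F'_{a,j},\qquad j=0,2,\dots,2N,$$
has a solution $X_i\in\mathfrak g_a$ with $|X_i|\lesssim\tau_a\mu_a$. By (F1) and (6.2), $e^{X_i}$ is the signature of a word of length $\lesssim\delta\tau_a$. Since $a$ is odd, the reverse of this word has the same signature. Insert the word at $\sigma_i$ and its reverse at $-\sigma_i$, and call the resulting palindrome $B_a$. The claim about lengths follows by induction.

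The signature of $B_a$ is $e^{\tau_af/2}e^{E'}e^{\tau_af/2}$, where $e^{E'}$ is the ordered product of the exponentials of
$$e^{t_k\operatorname{ad}f}E\qquad\text{and}\qquad e^{\pm\sigma_i\operatorname{ad}f}X_i. \tag{7.3}$$
Apply (F3). The sum of the elements (7.3) is (7.2) without the terms $n=a$, so it has the required form.

It remains to estimate the brackets. Each element (7.3) is a sum of terms $(\tau_a\operatorname{ad}f)^jF$ with $F\in\mathfrak g_b$ and $b\ge a$ odd. For fixed $b$, the norms $|F|$, summed over all the elements, are $\lesssim\tau_a\mu_b$. Consider the brackets of $p\ge2$ such terms, with weights $b=a_1,\dots,a_p$ and with $j$ factors $\operatorname{ad}f$ in all. They have weight $n=j+\sum a_i>a$, and their total norm is
$$\lesssim\tau_a^j\prod(\tau_a\mu_{a_i}).$$
For odd $n$ this is $\lesssim\tau_a\mu_n$ by Lemma 6.2, and we include these brackets in $F_{n,0}$. The brackets of even weight sum to zero, because $B_a$ is a palindrome. □

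Let $B$ be the last block constructed. It has span $\bar\tau$ and order at least $s/2$. By (6.2), its error (7.1) satisfies
$$|F_{n,j}|\lesssim\bar\tau\,\delta^{\min(n,s)},\qquad|E|\lesssim\bar\tau\,\delta^{s/2}. \tag{7.4}$$

**Step 3. Passage to the manifold.** After scaling $h_0$ and reparametrizing, we may assume that $\hat q$ has unit speed and $T=1$. Choose an orthonormal frame $f,g,\dots$ of $\mathcal D$ near the arc such that $\hat q$ is a trajectory of $f$. If a longer arc is given, take $f$ tangent to it as well. Choose coordinates $(y,z)\in\mathbb R\times\mathbb R^{d-1}$, $d=\dim M$, with $f=\partial_y$ and $\hat q(t)=(t,0)$. Then $d_\Gamma\gtrsim|z|$ near the arc.

Let $V_n\subset\mathbb R^d$ be the span of all $\mathcal D^n_{\hat q(t)}$, $t\in[0,1]$. The solutions of the adjoint equation are constant in these coordinates, so (H$_s$) means that $V_s=\mathbb R^d$. For $F\in\mathfrak g_n$,
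$$\big((\operatorname{ad}f)^jF\big)(\hat q(t))=\frac{d^j}{dt^j}F(\hat q(t))\in V_n. \tag{7.5}$$

Divide $[0,1]$ into intervals of length $\bar\tau$, with centers $t_k$, and assign a copy of $B$ to each.

Choose brackets $Y_1,\dots,Y_d$ of the frame, of orders $n_i\le s$, and times $t_i'$, such that for every $n$ the vectors $v_i=Y_i(\hat q(t'_i))$ with $n_i\le n$ form a basis of $V_n$. Move each $t_i'$ to a nearest junction. For small $\delta$ the property persists, and the matrix $\mathbf V=(v_1,\dots,v_d)$ has a bounded inverse.

By (7.4) and (7.5), the solution $c^0$ of
$$\mathbf Vc^0=-\sum_kE(\hat q(t_k))$$
satisfies $|c_i^0|\lesssim\delta^{\max(n_i,s/2)}$.

Let $|c-c^0|\le\delta^{s/2}$. At each $t_i'$ insert a word in the whole frame with signature $e^{c_iY_i}$ in step $N$. We obtain it by dilating one of two fixed words with signatures $e^{\pm Y_i}$. It then has length $\lesssim|c_i|^{1/n_i}$, and its action is continuous in $c_i$.

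Follow the resulting path from $\hat q(0)$, and let $\omega=q-\hat q(t)$ be its deviation at a junction $t$. The flow of $f$ is a translation. So (F4), applied to $B$ preceded and followed by $e^{-\bar\tau f/2}$, shows that the $k$-th copy of $B$ changes $\omega$ by
$$E(\hat q(t_k)+\omega)+O(|E|^2+\bar\tau^{N+1}).$$
Since $N\ge2s$, the $i$-th inserted word changes $\omega$ by $c_iY_i(\hat q(t_i')+\omega)+O(c_i^2)$.

The sizes of all these changes add up to $O(\delta^{s/2})$. Hence $\omega=O(\delta^{s/2})$ throughout, and the path stays in the chart. Its final deviation is
$$\Phi(c)=\mathbf V(c-c^0)+O(\delta^s).$$
For a suitable $C$, the continuous map $c\mapsto c-\mathbf V^{-1}\Phi(c)$ sends the ball $|c-c^0|\le C\delta^s$ into itself. By Brouwer's theorem, $\Phi(c)=0$ at some point of this ball. Let $q_\delta$ be the corresponding path. We have $|c_i|\lesssim\delta^{n_i}$, so the inserted words have length $O(\delta)$.

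**Step 4. Length and deviation.** The path $q_\delta$ consists of $1/\tau_1$ copies of $B_1$ and of other words of total length $O(\delta)$. Its length is therefore $1+O(\delta)$. Run the other words at unit speed. The control is then within $O(\sqrt\delta)$ of $(1,0,\dots,0)$ in $L_1$. After a linear change of time, this proves claim (1).

Consider a copy of $B_1$ that starts at a point $q_0$. Let $g^z$ be the $z$-component of $g$, which is bounded away from zero near the arc. On this copy,
$$z(t)=z(q_0)+\sqrt\delta\,\tau_1\varphi(t/\tau_1)\,g^z(q_0)+O(\sqrt\delta\,\tau_1^2),\qquad|t|\le\tau_1/2 .$$
Since $\varphi$ is odd,
$$|z(t)-z(-t)|\gtrsim\sqrt\delta\,\tau_1=\delta^{1/\alpha_s}$$
whenever $t/\tau_1$ lies in a certain fixed interval. Hence $|z|\gtrsim\delta^{1/\alpha_s}$ on a fixed fraction of every copy of $B_1$. This proves claim (2). □

## 8 Proof of Theorem 2

Let $s_0\in\{s-1,s\}$ be the step of the group in $M_s$, and put $\nu=\lfloor s/2\rfloor$. Extend the competitor to all $t\in\mathbb R$ by the control $(1,0)$. Then $\xi$ and $\varepsilon$ vanish outside $[0,L]$.

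For $k\le s_0$, project the path to $G_k$, and let $\rho_k(t)$ be its sub-Riemannian distance to the line $\{e^{yf}\}$, with $f,g$ orthonormal. The function $\rho_k$ is 1-Lipschitz. By left invariance and homogeneity, it is comparable to $\max_{n\le k}|\xi_n|^{1/n}$. For $m\ge0$ put
$$Z_{k,m}(t)=\int_{-\infty}^t\big(y(t)-y(\sigma)\big)^m|\xi_k(\sigma)|^2\,\dot y(\sigma)\,d\sigma .$$

**Lemma 8.1.** *If $l=2k+1+m\le s_0$, then $Z_{k,m}(t)$ is a fixed homogeneous polynomial of weight $l$ in $\xi(t)$. In particular, $|Z_{k,m}|\lesssim\rho_l^{\,l}$.*

*Proof.* Consider any path from the identity. By the shuffle product formula, $Z_{k,m}$ is a fixed linear combination of the iterated integrals of order $l$ of its control. So it is a homogeneous polynomial of weight $l$ in the end-point $(y,\xi)$. Preceding the path by a piece of the line $\{e^{yf}\}$ shifts $y$, but changes neither $\xi$ nor $Z_{k,m}$. Thus the polynomial does not depend on $y$. □

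**Lemma 8.2.** *Let $J=[t',t'']$ and $R=\max_J\rho_k$. Then*
$$\int_J\rho_k^{2k}\lesssim\int_{t'}^{t''+R}\big(|\xi_k|^2+\rho_k^{2k}\varepsilon\big).$$

*Proof.* We claim that $\int_0^{1/2}(|\xi_k|^2+\varepsilon)\ge c>0$ for every unit speed path in $G_k$ with $\rho_k(0)=1$.

Suppose not, and take a sequence of paths for which the integral tends to zero. The controls tend to $(1,0)$ in $L_2$, since $|u-(1,0)|^2=2\varepsilon$. Along a subsequence, $\xi(t)$ converges to $e^{-t\operatorname{ad}f}\xi^0$, with $\xi^0\ne0$ and with vanishing component of weight $k$. Then $(\operatorname{ad}f)^{k-n}\xi^0_n=0$ for all $n\le k$. In a free Lie algebra only the multiples of $f$ commute with $f$. So $\xi^0=0$, a contradiction.

Write $\rho=\rho_k$. On $[t,t+\rho(t)/2]$ the function $\rho$ lies between $\rho(t)/2$ and $3\rho(t)/2$. So, where $\rho(t)>0$, the claim and a dilation give
$$\rho(t)^{2k}\lesssim\frac1{\rho(t)}\int_t^{t+\rho(t)/2}\big(|\xi_k|^2+\rho^{2k}\varepsilon\big)d\sigma .$$
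Integrate over $t\in J$ and exchange the integrals. A given $\sigma$ occurs only for $t\in[\sigma-\rho(\sigma),\sigma]$, with weight at most $3/(2\rho(\sigma))$. □

**Lemma 8.3.** *For $k\le\nu$ we have $\int\rho_k^{2k}\lesssim\delta^{\min(2k+1,s)}$.*

*Proof.* Denote the integral by $I$, and let $R=\max\rho_k$. The Lipschitz property gives $R^{2k+1}\lesssim I$. We have $\int|\xi_k|^2=Z_{k,0}(L)+\int|\xi_k|^2\varepsilon$, so Lemma 8.2 gives $I\lesssim|Z_{k,0}(L)|+R^{2k}\delta$. By Young's inequality,
$$I\lesssim|Z_{k,0}(L)|+\delta^{2k+1}.$$
If $2k+1\le s$, then $Z_{k,0}(L)=0$ by Lemma 8.1. In particular, $k=1$ gives $\int x^2\lesssim\delta^3$ and $\max|x|\lesssim\delta$. If $2k=s$, then (5.2) and $\chi(L)=0$ give $|Z_{k,0}(L)|\le\int|x|^{s-1}\lesssim\delta^s$. □

Put
$$b_k=\kappa_{2k+1}+\frac1{2k},$$
so that $b_1=1/\alpha_s$. The next lemma is the main step.

**Lemma 8.4.** *For $k\le\nu$ and small $\delta$ we have $\int\rho_k^{1/b_k}\lesssim\delta$.*

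*Proof.* We use descending induction on $k$. Put $a=2k+1$, $\rho=\rho_k$ and $\kappa=\kappa_a$.

If $2a\ge s$, then $2kb_k=\min(a,s)$. The claim follows from Lemma 8.3 and Hölder's inequality on $[0,L]$.

Let $2a<s$. Then $\kappa>1$, and the maximum in (5.1) is attained at some $n=2l+1$ with $a\le l\le\nu$. With $m=l-a$, this means that
$$a\kappa+m(\kappa-1)=l\,b_l. \tag{8.1}$$
Since $l>k$, it suffices to prove
$$\int\rho^{1/b_k}\lesssim\int\big(\varepsilon+\rho_l^{1/b_l}\big). \tag{8.2}$$

*Choice of scale.* Fix $t$ with $\rho(t)>0$. For $\lambda>0$ put $\tau=\lambda^{\kappa-1}$ and $r=\lambda\tau$. The inequality
$$\int_{t-\tau}^{t+\tau}\rho^{2k}\ge r^a$$
holds for small $\lambda$. By Lemma 8.3, it implies $\lambda^\kappa\lesssim\delta$. Take the largest $\lambda$ for which it holds. This $\lambda$ is small, uniformly in $t$. By maximality, for every fixed $\Lambda\ge1$,
$$\int_{t-\tau}^{t+\tau}\rho^{2k}=r^a,\qquad\int_{t-\Lambda\tau}^{t+\Lambda\tau}\rho^{2k}\le\Lambda^{a\kappa/(\kappa-1)}r^a. \tag{8.3}$$

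Let $J_t$ be the interval with center $t$ and radius $(6m+4)\tau$. On $J_t$, the Lipschitz property and (8.3) give $\rho^{2k}\min(\rho,\tau)\lesssim r^a$. Since $r\le\tau$, we get $\rho\lesssim r$ on $J_t$. In particular $\rho\le\tau$ there, because $\lambda$ is small.

We have $r^a/\tau=\lambda^{2kb_k}$. So, on the concentric interval $5J_t$, Hölder's inequality and (8.3) give
$$\int_{5J_t}\rho^{1/b_k}\lesssim\tau\lambda=r. \tag{8.4}$$
We claim that
$$\int_{J_t}\big(\varepsilon+\rho_l^{1/b_l}\big)\gtrsim r. \tag{8.5}$$
By Vitali's lemma there is a disjoint family of intervals $J_t$ such that the intervals $5J_t$ cover $\{\rho>0\}$. Summing (8.4) and (8.5) over this family yields (8.2).

*Proof of (8.5).* We may assume that $\int_{J_t}\varepsilon\le\theta r$, where $\theta>0$ is a small constant depending only on $s$. Then $\int_{J_t}\rho^{2k}\varepsilon\lesssim\theta r^a$. Lemma 8.2 and (8.3) give
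$$\int_{t-\tau}^{t+2\tau}|\xi_k|^2\gtrsim r^a. \tag{8.6}$$

Take any $t_0\in[t-3\tau,t-2\tau]$, and put $t_i=t_0+6i\tau$ and $y_i=y(t_i)$ for $0\le i\le m+1$. These times lie in $J_t$, where $y(\sigma)-\sigma$ varies by at most $\theta\tau$. So the coefficients of the divided difference,
$$c_i=\prod_{j\ne i}(y_i-y_j)^{-1},$$
are $O(\tau^{-m-1})$. The divided difference annihilates polynomials of degree $m$. Therefore
$$\sum_ic_iZ_{k,m}(t_i)=\int_{t_0}^{t_{m+1}}W\,|\xi_k|^2(1-\varepsilon)\,d\sigma,\qquad W(\sigma)=\sum_{i:\,t_i>\sigma}c_i\big(y_i-y(\sigma)\big)^m .$$

Let $W_0$ be the same kernel for $y(\sigma)=\sigma$. Then $|W-W_0|\lesssim\theta/\tau$. The function $W_0$ is a B-spline:
$$W_0(\sigma)=\frac1{6(m+1)\tau}\,\mathbf 1_{[0,1]}^{*(m+1)}\Big(\frac{\sigma-t_0}{6\tau}\Big).$$
It is nonnegative and $O(1/\tau)$. It is $\gtrsim1/\tau$ on $[t_0+\tau,t_1-\tau]$, and this interval contains $[t-\tau,t+2\tau]$. By (8.3) and (8.6),
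$$\tau\sum_ic_iZ_{k,m}(t_i)\ge(c-C\theta)\,r^a\gtrsim r^a .$$
By (8.1), it follows that
$$\max_i|Z_{k,m}(t_i)|\gtrsim r^a\tau^m=\lambda^{lb_l}.$$
Lemma 8.1 now gives $\sum_i\rho_l(t_i)^{1/b_l}\gtrsim\lambda$. Integrating over $t_0$, we obtain $\int_{J_t}\rho_l^{1/b_l}\gtrsim\lambda\tau=r$. This proves (8.5). □

It remains to estimate each coordinate that enters $\eta$.

Let $k\le\nu$. The function $\rho_k$ is bounded by Lemma 8.3, and $kb_k\ge b_1$ by Lemma 6.1(c). Hence
$$\int|\xi_k|^{\alpha_s}\lesssim\int\rho_k^{k/b_1}\lesssim\int\rho_k^{1/b_k}\lesssim\delta .$$

For $\nu<n\le s_0$ we show by induction that $\max|\xi_n|\lesssim\delta^{s/2}$. Each monomial in $\xi$ on the right-hand side of (2.1) has weight $n-1\ge\nu$. If it involves only $\xi_1,\dots,\xi_\nu$, it is $O(\rho_\nu^\nu)$, and $\int\rho_\nu^\nu\lesssim\delta^{s/2}$ by Lemma 8.3. Otherwise it is $O(\delta^{s/2})$ by the induction hypothesis. Integration gives the claim.

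For even $s$, equation (5.2) and Lemma 8.3 also give $\max|\chi|\lesssim\delta^s$.

By Lemma 6.1(c), $\alpha_s\,s/2\ge1$. So each of these remaining coordinates contributes $O(\delta)$ to $\int\eta^{\alpha_s}$. Theorem 2 is proved. □
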